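\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\oeta}{\overline{\eta}}
\newcommand{\ozeta}{\overline{\zeta}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{{\mathcal D}}{\longrightarrow}}
\newcommand{\as}{\stackrel{{\mathrm{a.s.}}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
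\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Short proofs of the limit theorems for Bajraktarevi\'c and
Cauchy quotient means of i.i.d.\ random variables}

\vspace*{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give shorter proofs of all four limit theorems of Barczy and Burai for Bajraktarevi\'c and Cauchy quotient means of independent identically distributed (i.i.d.) random variables $\xi_1,\xi_2,\ldots$. The only limit theorems used are the strong law of large numbers, the one-dimensional central limit theorem and Slutsky's lemma. The Bajraktarevi\'c mean is reduced to one centered sum. The exponential and logarithmic Cauchy quotient means are treated by a single argument, since both lie between the smallest and the largest leave-one-out geometric mean. For the three Cauchy quotient means (with $\xi_1>0$ in the exponential case, and $\xi_1>1$ in the logarithmic and multiplicative cases) the only moment condition needed is $\EE((\ln\xi_1)^2)<\infty$. In particular, the assumption $\EE(\xi_1)<\infty$ in the first two cases, and the additional moment condition in the central limit theorem for the third, can be dropped.
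\end{abstract}

\section{Introduction}

Every sequence of means raises the question whether it obeys a law of large numbers and a central limit theorem, as the arithmetic mean does. For quasi arithmetic means, a central limit theorem is due to de Carvalho \cite{Car}. Barczy and Burai \cite[Theorems 2.1, 2.2, 2.4 and 2.5]{BarBur} answered the question for Bajraktarevi\'c means and for the exponential, logarithmic and multiplicative Cauchy quotient means. The purpose of this note is to prove these four theorems more simply. Our Theorems \ref{Thm_Baj}, \ref{Thm_BL} and \ref{Thm_P} have the same conclusions under weaker assumptions; the comparison is made in Remarks \ref{Rem_Baj} and \ref{Rem_Cauchy}.

We write $\NN$ for the positive integers, $\DD^2$ for variance, and $\bone_A$ for the indicator of an event $A$. The arrows $\as$, $\stoch$ and $\distr$ stand for convergence almost surely, in probability and in distribution, as $n\to\infty$. The normal law with mean $0$ and variance $v\geq 0$ is $\cN(0,v)$, where $\cN(0,0)$ is the point mass at $0$. Derivatives at endpoints of intervals are one-sided.

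The first family of means was introduced by Bajraktarevi\'c \cite{Baj}.

\begin{Def}[Bajraktarevi\'c mean]\label{Def_Baj}
Given a non-empty interval $I\subset\RR$, a continuous, strictly monotone function $f:I\to\RR$ and a function $p:I\to(0,\infty)$, set
\[
 B_n^{f,p}(x_1,\ldots,x_n):=f^{-1}\left(\frac{\sum_{i=1}^n p(x_i)f(x_i)}{\sum_{i=1}^n p(x_i)}\right),
 \qquad n\in\NN,\quad x_1,\ldots,x_n\in I.
\]
\end{Def}

The Cauchy quotient means are due to Himmel and Matkowski, see \cite{HimMat1,HimMat2} and, for the multiplicative one, the references in \cite{BarBur}.

\begin{Def}[Cauchy quotient means]
For $n\geq2$, the exponential (or Beta-type), logarithmic and multiplicative Cauchy quotient means are, respectively,
\begin{align*}
 \cB_n(x_1,\ldots,x_n)&:=\left(\frac{n\,x_1\cdots x_n}{x_1+\cdots+x_n}\right)^{\frac1{n-1}},
   && x_1,\ldots,x_n>0,\\
 \cL_n(x_1,\ldots,x_n)&:=\frac{\sum_{i=1}^n\big(\prod_{j\ne i}x_j\big)^{\frac1{n-1}}\ln x_i}{\sum_{i=1}^n\ln x_i},
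   && x_1,\ldots,x_n>1,\\
 \cP_n(x_1,\ldots,x_n)&:=\left(\prod_{i=1}^n x_i^{\ln\left(\frac{\ln(x_1\cdots x_n)}{\ln x_i}\right)}\right)^{\frac1{n\ln n}},
   && x_1,\ldots,x_n>1.
\end{align*}
\end{Def}

Let us recall the earlier proofs. In \cite{BarBur}, the Bajraktarevi\'c mean is handled by the two-dimensional central limit theorem, a covariance matrix computation and two applications of the Delta method. The means $\cB_n$ and $\cL_n$ have separate proofs, both of which rely on de Carvalho's result and on the strong law for $\xi_1+\cdots+\xi_n$. For $\cP_n$, the normalized error is split into four terms, and two central limit theorems and the Delta method are applied to them. Later, Barczy and P\'ales \cite{BarPal} extended the Bajraktarevi\'c case to deviation means and showed that the closedness of $f(I)$, assumed in \cite{BarBur}, is not needed. Their more general central limit theorem uses the Marcinkiewicz--Zygmund strong law and a linearization lemma. We know of no later proofs for the Cauchy quotient means.

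Here the classical central limit theorem is applied once for each mean, to a scalar sum. The main simplification is that $\cB_n$ and $\cL_n$ are both means of the $n$ geometric means obtained by leaving out one variable. These $n$ numbers are so close to each other that it does not matter how they are averaged.

\begin{Rem}
The ingredients are not new. Centering the numerator of a ratio is the classical treatment of ratio estimators (see Cochran \cite[Chapter 6]{Coc}), and the resulting summands are the deviations used in \cite{BarPal}. Formula \eqref{slope} below is Carath\'eodory's description of the derivative (see Kuhn \cite{Kuh}), which underlies the usual proof of the one-dimensional Delta method. The representation of $\cL_n$ by leave-one-out geometric means appears in Himmel and Matkowski \cite{HimMat2}. The largest observation already occurs in the estimate for $\cL_n$ in \cite{BarBur}, where it is then bounded by the sum of the observations; we avoid that step. Identity \eqref{P_identity} is a regrouping of \cite[(3.7)]{BarBur}. The truncation arguments are standard.
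\proofend
\end{Rem}

Section \ref{Sec_results} states the results and Section \ref{Sec_proofs} proves them. Appendix \ref{App} is needed only to remove the additional moment condition for $\cP_n$, and plays no role under the assumptions of \cite{BarBur}.

\section{Results}\label{Sec_results}

Throughout, $(\xi_n)_{n\in\NN}$ is a sequence of i.i.d.\ random variables. We begin with Bajraktarevi\'c means.

\begin{Thm}\label{Thm_Baj}
Let $I$, $f$ and $p$ be as in Definition \ref{Def_Baj}, with $p$ measurable. Suppose that $\PP(\xi_1\in I)=1$ and that $p(\xi_1)$ and $p(\xi_1)f(\xi_1)$ are integrable. Put
\[
 c:=\frac{\EE(p(\xi_1)f(\xi_1))}{\EE(p(\xi_1))},\qquad
 Z_i:=p(\xi_i)\big(f(\xi_i)-c\big),\quad i\in\NN.
\]
Then $c\in f(I)$ and $B_n^{f,p}(\xi_1,\ldots,\xi_n)\as m:=f^{-1}(c)$. If, moreover, $\EE(Z_1^2)<\infty$ and $f$ has a non-zero derivative at $m$, then
\[
 \sqrt n\,\big(B_n^{f,p}(\xi_1,\ldots,\xi_n)-m\big)\distr\cN(0,\sigma_{f,p}^2),
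 \qquad
 \sigma_{f,p}^2:=\frac{\EE(Z_1^2)}{\big(f'(m)\EE(p(\xi_1))\big)^2}.
\]
\end{Thm}

\begin{Rem}\label{Rem_Baj}
In \cite[Theorem 2.1]{BarBur}, both $p(\xi_1)$ and $p(\xi_1)f(\xi_1)$ are square integrable. Then all the moment conditions above hold, and, since $\EE(Z_1)=0$,
\[
 \EE(Z_1^2)=\DD^2\big(p(\xi_1)f(\xi_1)\big)-2c\cov\big(p(\xi_1),p(\xi_1)f(\xi_1)\big)+c^2\,\DD^2\big(p(\xi_1)\big).
\]
Substituting the value of $c$ gives the formula for $\sigma_{f,p}^2$ stated there. The Gini means correspond to $I=(0,\infty)$, $p(x)=x^s$, and $f(x)=x^{r-s}$ (if $r\ne s$) or $f(x)=\ln x$ (if $r=s$); for them the condition on the derivative always holds.
\proofend
\end{Rem}

For the Cauchy quotient means we use the notation
\[
 \eta_i:=\ln\xi_i,\qquad \mu:=\EE(\eta_1),\qquad \sigma^2:=\DD^2(\eta_1).
\]
The exponential and logarithmic means share one theorem.

\begin{Thm}\label{Thm_BL}
Suppose that either $\PP(\xi_1>0)=1$ and $M_n:=\cB_n(\xi_1,\ldots,\xi_n)$, or $\PP(\xi_1>1)=1$ and $M_n:=\cL_n(\xi_1,\ldots,\xi_n)$. If $\EE(\eta_1^2)<\infty$, then
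\[
 M_n\as\ee^\mu\qquad\text{and}\qquad
 \sqrt n\,(M_n-\ee^\mu)\distr\cN(0,\sigma^2\ee^{2\mu}).
\]
\end{Thm}

The multiplicative mean has a bias of order $1/\ln n$, which enters the centering.

\begin{Thm}\label{Thm_P}
Suppose that $\PP(\xi_1>1)=1$ and $\EE(\eta_1^2)<\infty$. Put $P_n:=\cP_n(\xi_1,\ldots,\xi_n)$. Then $\kappa:=\mu\ln\mu-\EE(\eta_1\ln\eta_1)$ is finite, and
\begin{itemize}
 \item[(i)] $P_n\as\ee^\mu$ and $(\ln n)(P_n-\ee^\mu)\stoch\kappa\,\ee^\mu$;
 \item[(ii)] $\displaystyle\sqrt n\left(\ln P_n-\mu-\frac{\kappa}{\ln n}\right)\distr\cN(0,\sigma^2)$.
\end{itemize}
\end{Thm}

\begin{Rem}\label{Rem_Cauchy}
Theorems 2.2 and 2.5 of \cite{BarBur} assume $\sigma^2\in(0,\infty)$. Theorem 2.4 there assumes $\xi_1>1$ almost surely and $\EE(\xi_1)<\infty$, which gives $\EE(\eta_1^2)\leq2\EE(\xi_1)<\infty$. So all three are contained in Theorems \ref{Thm_BL} and \ref{Thm_P}.

We have dropped the conditions $\EE(\xi_1)<\infty$ for $\cB_n$ and $\cL_n$, and $\DD^2(\eta_1\ln\eta_1)\in(0,\infty)$ for part (ii) of Theorem \ref{Thm_P}. Neither follows from ours. Essentially as in \cite[Remark 2.6]{BarBur}, let $\eta_1$ have a density proportional to $t^{-3}(\ln t)^{-2}$ on $[\ee,\infty)$. Then $\EE(\eta_1^2)<\infty$, while $\EE((\eta_1\ln\eta_1)^2)=\EE(\xi_1)=\infty$.
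\proofend
\end{Rem}

\section{Proofs}\label{Sec_proofs}

We write $\overline X_n:=(X_1+\cdots+X_n)/n$, and use three textbook results. For i.i.d.\ integrable $X_i$, we have $\overline X_n\as\EE(X_1)$ (strong law). If they are square integrable, then $\sqrt n\,(\overline X_n-\EE(X_1))\distr\cN(0,\DD^2(X_1))$ (central limit theorem). If $Y_n\distr Y$, $a_n\stoch a$ and $b_n\stoch b$ with constants $a,b$, then $a_nY_n+b_n\distr aY+b$ (Slutsky's lemma).

For a function $g$ differentiable at $a$, let $g[x,a]:=(g(x)-g(a))/(x-a)$ for $x\ne a$, and $g[a,a]:=g'(a)$. By the definition of the derivative,
\begin{equation}\label{slope}
 g(x)-g(a)=g[x,a]\,(x-a),\qquad\text{and}\qquad g[x,a]\to g'(a)\quad\text{as } x\to a.
\end{equation}
After discarding a null set, all the $\xi_i$ take values in the interval on which the mean in question is defined.

\bigskip

\noindent{\bf Proof of Theorem \ref{Thm_Baj}.}
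Since $\EE(Z_1)=0$ and $p>0$, the function $f-c$ is neither positive throughout $I$ nor negative throughout $I$. Hence $c\in f(I)$ by continuity. With $p_i:=p(\xi_i)$ and $B_n:=B_n^{f,p}(\xi_1,\ldots,\xi_n)$, Definition \ref{Def_Baj} reads
\[
 f(B_n)-f(m)=\overline Z_n/\overline p_n.
\]
By the strong law, $\overline Z_n\as0$ and $\overline p_n\as\EE(p_1)>0$. Thus $B_n\as m$, because $f^{-1}$ is continuous. Under the additional assumptions, $f[\,\cdot\,,m]$ never vanishes, as $f$ is injective and $f'(m)\ne0$. So \eqref{slope} gives
\[
 \sqrt n\,(B_n-m)=\frac{\sqrt n\,\overline Z_n}{f[B_n,m]\,\overline p_n}.
\]
The numerator tends to $\cN(0,\EE(Z_1^2))$ in distribution, and the denominator to $f'(m)\EE(p_1)\ne0$ almost surely. Slutsky's lemma completes the proof.
\proofend

\bigskip

In the two remaining proofs, $n\geq2$, and we use that
\begin{equation}\label{classical}
 \oeta_n\as\mu,\qquad U_n:=\sqrt n\,(\oeta_n-\mu)\distr\cN(0,\sigma^2).
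\end{equation}

\noindent{\bf Proof of Theorem \ref{Thm_BL}.}
Let $G_{n,i}:=\big(\prod_{j\leq n,\,j\ne i}\xi_j\big)^{1/(n-1)}$ for $i=1,\ldots,n$. By definition,
\[
 \cB_n(\xi_1,\ldots,\xi_n)^{1-n}=\frac1n\sum_{i=1}^nG_{n,i}^{\,1-n},
 \qquad
 \cL_n(\xi_1,\ldots,\xi_n)=\frac{\sum_{i=1}^n\eta_i\,G_{n,i}}{\sum_{i=1}^n\eta_i},
\]
where the weights $\eta_i$ are positive in the second case. In both cases, therefore, $\min_iG_{n,i}\leq M_n\leq\max_iG_{n,i}$. Since $\ln G_{n,i}-\oeta_n=(\oeta_n-\eta_i)/(n-1)$, we get
\begin{equation}\label{key}
 |\ln M_n-\oeta_n|\leq\frac2{n-1}\max_{i\leq n}|\eta_i|.
\end{equation}
For every $K\in\NN$, the strong law gives
\[
 \frac1n\max_{i\leq n}\eta_i^2\leq\frac Kn+\frac1n\sum_{i=1}^n\eta_i^2\bone_{\{\eta_i^2>K\}}
 \as\EE\big(\eta_1^2\bone_{\{\eta_1^2>K\}}\big).
\]
Letting $K\to\infty$ shows that $\max_{i\leq n}|\eta_i|/\sqrt n\as0$. Hence $R_n:=\sqrt n\,(\ln M_n-\oeta_n)\as0$ by \eqref{key}. In particular $\ln M_n\as\mu$, and by \eqref{slope}, \eqref{classical} and Slutsky's lemma,
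\[
 \sqrt n\,(M_n-\ee^\mu)=\exp[\ln M_n,\mu]\,(U_n+R_n)\distr\cN(0,\sigma^2\ee^{2\mu}).
\]
\proofend

\bigskip

\noindent{\bf Proof of Theorem \ref{Thm_P}.}
Put $h(t):=t\ln t$ for $t>0$, and $\zeta_i:=h(\eta_i)$. As $|h(t)|\leq1+t^2$, the variable $\zeta_1$ is integrable. As $\mu>0$, the number $\kappa=h(\mu)-\EE(\zeta_1)$ is finite. Taking logarithms in the definition of $\cP_n$ gives
\begin{equation}\label{P_identity}
 \ln P_n=\frac1{n\ln n}\sum_{i=1}^n\eta_i\ln\frac{n\oeta_n}{\eta_i}
 =\oeta_n+\frac{h(\oeta_n)-\ozeta_n}{\ln n}.
\end{equation}

(i). By the strong law, $h(\oeta_n)-\ozeta_n\as\kappa$, so $\ln P_n\as\mu$. Since $(\ln n)\,U_n/\sqrt n\stoch0$, \eqref{slope} and \eqref{P_identity} yield
\[
 (\ln n)(P_n-\ee^\mu)=\exp[\ln P_n,\mu]\left(\frac{\ln n}{\sqrt n}\,U_n+h(\oeta_n)-\ozeta_n\right)\stoch\kappa\,\ee^\mu.
\]

(ii). Put $W_n:=\sqrt n\,(\ozeta_n-\EE(\zeta_1))/\ln n$. Again by \eqref{slope} and \eqref{P_identity},
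\[
 \sqrt n\left(\ln P_n-\mu-\frac\kappa{\ln n}\right)=\left(1+\frac{h[\oeta_n,\mu]}{\ln n}\right)U_n-W_n.
\]
The coefficient of $U_n$ tends to $1$ almost surely, so by Slutsky's lemma it suffices that $W_n\stoch0$. If $\DD^2(\zeta_1)<\infty$, as assumed in \cite{BarBur}, this is immediate from $\EE(W_n^2)=\DD^2(\zeta_1)/(\ln n)^2$. Lemma \ref{Lem_trunc} shows that it holds without that assumption too.
\proofend

\appendix

\vspace*{5mm}

\noindent{\bf\Large Appendix}

\section{Removing the additional moment condition for $\cP_n$}\label{App}

\begin{Lem}\label{Lem_trunc}
Let $(\eta_i)_{i\in\NN}$ be positive i.i.d.\ random variables with $\EE(\eta_1^2)<\infty$, and let $\zeta_i:=\eta_i\ln\eta_i$. Then $W_n:=\sqrt n\,(\ozeta_n-\EE(\zeta_1))/\ln n$ satisfies $\EE(|W_n|)\to0$ as $n\to\infty$.
\end{Lem}

\noindent{\bf Proof.}
For $n\geq3$, split $\zeta_i/\ln n$ into
\[
 u_{n,i}:=\frac{\zeta_i}{\ln n}\bone_{\{\eta_i\leq n\}}
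 \qquad\text{and}\qquad
 v_{n,i}:=\frac{\zeta_i}{\ln n}\bone_{\{\eta_i>n\}}.
\]
Bounding the centered sum of the $u_{n,i}$ by its standard deviation, and that of the $v_{n,i}$ by the triangle inequality, we obtain
\[
 \EE(|W_n|)\leq\big(\EE(u_{n,1}^2)\big)^{1/2}+2\sqrt n\,\EE(|v_{n,1}|).
\]
We have $u_{n,1}\to0$ pointwise. Also $|u_{n,1}|\leq1+\eta_1$, because $|t\ln t|\leq1$ for $0<t\leq1$ and $0\leq\ln t\leq\ln n$ for $1\leq t\leq n$. So the first term tends to $0$ by dominated convergence. Since $(\ln t)/t$ decreases on $[3,\infty)$, we have $0\leq v_{n,1}\leq\eta_1^2/n$. Thus the second term is at most $2\EE(\eta_1^2)/\sqrt n$, which tends to $0$.
\proofend

\end{document}
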